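# A Short Proof of the Explicit VC-Theorem for Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\subseteq[-1,1]^n$ be finite, and let $\mathcal C$ be a class of Boolean functions that are $\delta$-uniformly approximated on $X$ by polynomials of degree $k$ and weight $W$. Chattopadhyay, Klivans and Kothari showed how to find, deterministically and in time linear in $|X|$, a small subset of $X$ on which every function in $\mathcal C$ has nearly the right bias. Their proof uses low-discrepancy colorings, hard functions, and a recursive scheme of merging and halving.

We prove their theorem with one greedy loop. The loop is Young's multiplicative-weights rule restricted to unused points, and a one-line inequality shows that this restriction is harmless. The analysis needs only the two standard bounds on $\ln(1+t)$. It gives a subset of size $O(W^2k\log n/\epsilon^2)$ and improves the error from $\epsilon+\delta\log|X|$ to $\epsilon+\delta$.

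## 1 Introduction

The VC-Theorem says that one small sample can estimate the biases of all functions in a class at once. Call a nonempty subset $S$ of a finite set $X$ an *$\epsilon$-approximation* for a class $\mathcal C$ of $\{-1,1\}$-valued functions if, for uniformly distributed $x$,

$$\Big|\Pr_{x\in S}[c(x)=1]-\Pr_{x\in X}[c(x)=1]\Big|\le\epsilon\qquad\text{for all }c\in\mathcal C.$$

When $\mathcal C$ has VC-dimension $d$, a random sample of size $O(\frac d{\epsilon^2}\log\frac d\epsilon)$ has this property with constant probability [VC71].

Finding $S$ without randomness is harder. The general algorithm of Chazelle and Matoušek [CM96] takes time linear in $|X|$, but with a factor $d^{O(d)}$. The main theorem of Chattopadhyay, Klivans and Kothari avoids that factor for classes with good polynomial approximations. (Section 2 has the definitions.)

**Theorem 1.1** ([CKK12, Theorem 1.2]). *Suppose that polynomials of degree at most $k$ and weight at most $W$ $\delta$-uniformly approximate $\mathcal C$ on a finite set $X\subseteq[-1,1]^n$, and that $\epsilon=\Omega\big(W\sqrt{k\log n/|X|}\big)$. Then an $(\epsilon+\delta\log|X|)$-approximation for $\mathcal C$ of size $\mathsf{poly}(W,k,\log n,1/\epsilon)$ can be found deterministically in time $\mathsf{poly}(W,n^k,1/\epsilon)\cdot|X|$.*

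### 1.1 Our Contributions

We give a short, self-contained proof of the following stronger statement.

**Theorem 1.2** (Greedy $\epsilon$-Approximations). *Given a finite set $X\subseteq[-1,1]^n$, a degree $k$, and numbers $W\ge1$ and $0<\epsilon\le1$, a deterministic algorithm finds a subset $S\subseteq X$ of size*

$$O\!\left(\frac{W^2k\log n}{\epsilon^2}\right)\qquad\text{in time}\qquad O\!\left(\frac{W^2k\log n}{\epsilon^2}\cdot n^k\cdot|X|\right)$$

*with the following property. For every $\delta\ge0$, the set $S$ is an $(\epsilon+\delta)$-approximation for every Boolean class that is $\delta$-uniformly approximated on $X$ by polynomials of degree at most $k$ and weight at most $W$.*

**Remark 1.1.** This implies Theorem 1.1. We may always replace $W$ by $\max(W,1)$ and $\epsilon$ by $\min(\epsilon,1)$. Moreover $\delta\le\delta\log|X|$ when $|X|\ge3$, and a smaller $X$ can be returned whole. No lower bound on $\epsilon$ is needed. The size and time are also within the explicit bounds of [CKK12, Corollary 4.1].

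The applications to decision trees and conjunctions are recovered in Section 4. We do not revisit the separate hardness result of [CKK12].

### 1.2 Our Approach

As observed in [CKK12], it is enough to handle monomials. After centering them, we have $M$ small functions, each summing to zero over $X$, and we want a few points on which all their averages are small.

Young [You95] solves such problems by greedily minimizing a potential of the form

$$\Phi=\sum_f\prod_{x\in S}(1+f(x)).$$

His algorithm may choose a point many times, so it returns a multiset. Theorem 1.1 asks for the uniform distribution on a *subset*, and deleting repetitions changes the averages.

We simply forbid repetitions. The potential may then be forced to increase, so the usual monotonicity argument fails. However, the increments offered by all the unused points add up to at most $M-\Phi$. Some unused point therefore keeps $\Phi$ at or below its starting value $M$, which is all the analysis needs.

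## 2 Preliminaries

For $f:X\to\mathbb R$ and $S\subseteq X$, write $f(S)=\sum_{x\in S}f(x)$. If $S$ is nonempty, write $\mathbb E_Sf=f(S)/|S|$.

**Definition 2.1** (Weight). The weight of a polynomial $p=\sum_m a_m m$, where $m$ ranges over monomials, is $\sum_m|a_m|$.

**Definition 2.2** (Uniform Approximation). A family of polynomials $\delta$-uniformly approximates $\mathcal C$ on $X$ if each $c\in\mathcal C$ has a polynomial $p$ in the family with $|c(x)-p(x)|\le\delta$ throughout $X$.

In asymptotic bounds we take $n\ge2$ and $k\ge1$. The number of monomials of degree at most $k$ is then

$$N=\binom{n+k}{k}\le 1+n+\dots+n^k\le2n^k.$$

Running time counts arithmetic operations and comparisons. Appendix A bounds the bit lengths.

We use two elementary inequalities:

$$1+t\le e^t\quad(t\in\mathbb R),\qquad\qquad t-t^2\le\ln(1+t)\quad(|t|\le\tfrac12).\tag{1}$$

The first is convexity of $e^t$. For the second, $\ln(1+t)-t+t^2$ has derivative $t(1+2t)/(1+t)$, so its minimum on $[-\frac12,\frac12]$ is the value $0$ at $t=0$.

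## 3 Greedy Selection Without Repetition

**Algorithm 1** (Select $s$ distinct points)

**Require:** a finite set $X$, a list $\mathcal F$ of functions on $X$ given by their values, and an integer $1\le s\le|X|$.

1. Set $S\leftarrow\emptyset$, and $w_f\leftarrow1$ for every $f\in\mathcal F$.
2. Repeat $s$ times:
   - Choose $x\in X\setminus S$ minimizing $\Delta(x)=\sum_{f\in\mathcal F}w_f\,f(x)$.
   - Add $x$ to $S$, and multiply each $w_f$ by $1+f(x)$.
3. Return $S$.

**Lemma 3.1** (Greedy Selection). *Let $0<\eta\le\frac12$, and let $\mathcal F$ be a list of $M$ functions $f:X\to[-\eta,\eta]$, each with $f(X)=0$. In time $O(sM|X|)$, Algorithm 1 returns a set $S\subseteq X$ of exactly $s$ points such that*

$$\mathbb E_Sf\le\eta^2+\frac{\ln M}{s}\qquad\text{for every }f\in\mathcal F.$$

*Proof.* Each round takes time $O(M|X|)$. At all times $w_f=\prod_{x\in S}(1+f(x))>0$, and adding a point $x$ changes $\Phi=\sum_fw_f$ by exactly $\Delta(x)$.

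We claim that $\Phi\le M$ throughout. This holds initially, so suppose that it holds at the start of a round. Applying the first inequality in (1) to every factor gives

$$w_f\cdot\big(1-f(S)\big)\le w_f\,e^{-f(S)}\le1.\tag{2}$$

Since $f(X\setminus S)=-f(S)$, it follows that

$$\sum_{x\in X\setminus S}\Delta(x)=-\sum_fw_f\,f(S)\le\sum_f(1-w_f)=M-\Phi.$$

The smallest $\Delta(x)$ is thus at most $(M-\Phi)/|X\setminus S|\le M-\Phi$, which proves the claim.

In particular $w_f\le M$ at the end. The second inequality in (1) now gives

$$f(S)-s\eta^2\le\sum_{x\in S}\ln(1+f(x))=\ln w_f\le\ln M.$$

Dividing by $s$ finishes the proof. $\square$

## 4 $\epsilon$-Approximations from Greedy Selection

*Proof of Theorem 1.2.* Put

$$\eta=\frac{\epsilon}{2W}\le\frac12,\qquad s=\lceil\eta^{-2}\rceil\cdot\lceil\log_2(2N)\rceil=O\!\left(\frac{W^2k\log n}{\epsilon^2}\right).$$

If $|X|\le s$, return $X$. Otherwise run Algorithm 1 on the $2N$ functions

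$$\pm\frac\eta2\,\big(m-\mathbb E_Xm\big),\qquad m\text{ a monomial of degree at most }k.$$

Each sums to zero over $X$, and each takes values in $[-\eta,\eta]$ because $|m|\le1$ on $X$. Tabulating them takes time $O(N|X|)$, since every nonconstant monomial is a variable times a monomial of lower degree. The total time is therefore $O(sN|X|)$.

By Lemma 3.1, each of these functions has average at most $2\eta^2$ on $S$. Hence $|\mathbb E_Sm-\mathbb E_Xm|\le4\eta$ for every $m$. By linearity, every polynomial $p$ of degree at most $k$ and weight at most $W$ satisfies

$$|\mathbb E_Sp-\mathbb E_Xp|\le4\eta W=2\epsilon.$$

If $c$ is Boolean and $|c-p|\le\delta$ on $X$, then

$$\Big|\Pr_{x\in S}[c(x)=1]-\Pr_{x\in X}[c(x)=1]\Big|=\tfrac12\,|\mathbb E_Sc-\mathbb E_Xc|\le\tfrac12(\delta+2\epsilon+\delta)=\epsilon+\delta.\qquad\square$$

### 4.1 Comparison with Earlier Arguments

**Comparison with Chattopadhyay–Klivans–Kothari.** The proof in [CKK12] imports a deterministic low-discrepancy coloring algorithm for real-valued functions. It turns colorings into hard functions, and hard functions into approximations of half the size. It then adapts the merging and halving schedule of [CM96]. Lemma 3.1 replaces all of these steps. We pass from $c$ to $p$ only once, rather than at each halving, which is why the factor $\log|X|$ disappears.

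**Comparison with other selection methods.** We know of no later paper that reproves Theorem 1.1. Shorter proofs than the original can nevertheless be assembled from known tools. Each of the following routes has a stage that ours omits.

- *Greedy selection with repetition.* The closest work is Young's [You95, Section 4]; Ivanov [Iva26] has a recent greedy theorem for matrices. Both allow repeated points. One can force distinctness by choosing one point from each of $s$ equal blocks, as in colorful Carathéodory theorems [Iva21]. This requires centering within each block, bounding the error of order $s/|X|$ from leftover points, and treating the range $s<|X|<s/\epsilon$ separately.
- *Recentering.* Subtracting the mean of the unused points in every round makes the products martingales, as in [WR24, Section 5]. The functions then change from round to round, and the resulting estimate must be converted into one about the original mean.
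- *Lattice approximation.* Raghavan's method [Rag88] can round the constant vector $s/|X|$ to the indicator of a subset. It needs tail estimates that scale with $s$ rather than $|X|$, and it must also control the size of that subset.
- *Rearrangement in $\ell_p$.* Bounds on partial sums of zero-sum vectors, in the tradition of Kadets [Kad54], also give distinct points. Using them here requires the smoothness inequality for $\ell_p$, with its dependence on $p\approx\log M$, followed by a comparison of norms.

Our proof has no partition, uses the same functions in every round, and selects exactly $s$ points. The only estimate it adds to the multiset argument is (2).

The potential and the greedy rule are Young's, and the use of (1) is standard for multiplicative weights [AHK12]. The identity $f(X\setminus S)=-f(S)$ is a classical device in rearrangement arguments. For random samples, the principle that forbidding repetitions does no harm is due to Hoeffding [Hoe63, Theorem 4]. Our contribution is to use (2) to keep the unmodified potential bounded when repetitions are forbidden. We have not seen this step elsewhere.

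### 4.2 Decision Trees and Conjunctions

We finish with the two applications considered in [CKK12]. Let $X\subseteq\{-1,1\}^n$ and $0<\epsilon\le1$.

**Corollary 4.1** (Decision Trees). *Decision trees of depth at most $k$ have an $\epsilon$-approximation of size $O(4^kk\log n/\epsilon^2)$, computable deterministically in time $n^{O(k)}|X|/\epsilon^2$.*

*Proof.* The indicator of reaching a given leaf is a product of at most $k$ factors $(1\pm x_i)/2$, so it has weight at most $1$. The tree is a signed sum of at most $2^k$ such indicators. Apply Theorem 1.2 with $W=2^k$ and $\delta=0$. $\square$

**Corollary 4.2** (Conjunctions). *Conjunctions have an $\epsilon$-approximation of size at most $T$, computable deterministically in time $T\cdot|X|$, where $T=n^{O(\sqrt{n\log(2/\epsilon)})}/\epsilon^2$.*

*Proof.* We use the following known bound [BCWZ99]: for $0<\delta\le\frac12$, every conjunction is $\delta$-uniformly approximated on $\{-1,1\}^n$ by a multilinear polynomial of degree $k=O(\sqrt{n\log(1/\delta)})$. Such a polynomial is bounded by $2$ on the cube. By Parseval's identity and Cauchy–Schwarz, its weight is at most $2\sqrt N$. Apply Theorem 1.2 with $W=2\lceil\sqrt N\rceil$ and both error parameters equal to $\epsilon/2$. $\square$

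## A Exact Arithmetic

The algorithm evaluates no transcendental functions, so it runs exactly on rational input. Suppose that all coordinates are multiples of $2^{-b}$, and that $\eta=a/q$ for integers $a,q$ of at most $b$ bits. Every value $f(x)$ in the proof of Theorem 1.2 is then an integer multiple of $1/D$, where $D=2^{kb+1}q|X|$.

After $t\le s$ rounds, each $w_f$ is a multiple of $D^{-t}$ and each $\Delta(x)$ is a multiple of $D^{-t-1}$. All of these numbers have absolute value at most $2N\le2^s$. Integers of $O(s(kb+\log|X|))$ bits therefore suffice.

On a RAM whose words have at least $\log|X|$ bits, each operation on such integers costs $\mathsf{poly}(s,k,b)$. The running time is then $\mathsf{poly}(W,n^k,1/\epsilon,b)\cdot|X|$, which is still linear in $|X|$.
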